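# On the Noise Threshold for Exponential Advantage in Pauli Channel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the eigenvalues of an $n$-qubit Pauli channel efficiently requires about $n$ ancilla qubits, but very little entanglement with them. The channels that force this requirement put an error on three quarters of the qubits. We ask how strong the noise must be before ancillas matter, and answer this for local stochastic noise of rate $\tau$, which permits long-range correlations. With $\kappa n$ ancillas there is a sharp threshold at $H(\tau)=1+\kappa$, where $H(\tau)$ is the entropy of a depolarizing error. Without ancillas this is the hashing bound, $\tau\approx18.9\%$. Below the threshold, all $4^n$ eigenvalues can be learned from $O(n)$ samples. Above it, the optimal sample complexity is $2^{n(H(\tau)-1-\kappa)+o(n)}$. Even the eigenvalues of weight at most $w$ then need $2^{\Omega(w)}$ samples, and concatenation does not move the threshold. For weak noise the indispensable resource is instead entanglement among the system qubits. We prove that entanglement depth $\Theta(\log n)$ is necessary and sufficient, and find the leading constant in the ancilla-free case for all rates between $1.8\%$ and the threshold.

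## I. Introduction

Quantum memory can exponentially reduce the number of experiments needed to learn a physical process, and Pauli channel learning is a standard example. With $n$ Bell pairs, $O(n)$ uses of an $n$-qubit Pauli channel determine all its eigenvalues to constant precision [2]. Without ancillas, $\Omega(2^n)$ uses are needed [3, 4]. Since Pauli channels model the noise of quantum processors, this separation is a reason to use quantum memory in device characterization.

Recent work examines which property of the memory is responsible. Kim and Oh [1] showed that vanishingly small entanglement entropy suffices when $n$ ancillas are available. They also showed that too few ancillas make even the low-weight eigenvalues exponentially hard to learn, and concluded that the dimension of the memory is the crucial resource. Later work treats bound entangled probes [5] and noisy memories [6].

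Kim and Oh motivate their weight restriction by realistic error models. However, they restrict the weight of the *eigenvalues*, and the *errors* remain arbitrary. Their hard instances, like those of Refs. [2–4], are perturbations of the completely depolarizing channel. It is therefore natural to ask: **at what noise strength do ancillas become necessary, and which resource matters below it?**

Existing results on restricted noise do not settle this. Efficient ancilla-free methods assume a bounded correlation structure [7, 8], or estimate individual error rates to additive precision [9]. At a constant error rate per qubit, all those rates can be exponentially small. Syndrome statistics reveal the error rates of a channel correctable by a nondegenerate code [10], or of a channel with bounded correlations [11]. Tu and Jiang [12] use Fisher information to obtain the asymptotic scaling $r/(d\varepsilon^2)$ for mixtures of $r$ known unitaries in dimension $d$, under mean-square error. None of these gives a threshold in the noise rate.

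In this work, we locate the threshold for local stochastic noise, the usual model in fault tolerance [13]. It is the entanglement-assisted hashing bound [14, 15], for every weight $w$ that grows linearly with $n$. The protocol below the threshold is built from standard coding tools. The main work lies in the converses, which cover arbitrary probes and measurements. They also show that, for weak noise, the conclusion of Ref. [1] is reversed: the ancillas can be removed entirely, but multipartite entanglement cannot.

## II. Results

### A. Pauli channel learning setup

Pauli strings $P_a$ are labeled by $a\in\mathbb Z_2^{2n}$, with support $\operatorname{supp}a$ and weight $|a|$. We set $\chi_b(a)=1$ if $P_a$ and $P_b$ commute, and $\chi_b(a)=-1$ otherwise. A Pauli channel and its eigenvalues are

$$\Lambda(\rho)=\sum_a p(a)P_a\rho P_a,\qquad \lambda(b)=\sum_a p(a)\chi_b(a).$$

**Definition 1.** The channel is *local stochastic with rate $\tau$* if $\Pr_{a\sim p}[S\subseteq\operatorname{supp}a]\le\tau^{|S|}$ for every set $S$ of qubits.

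No independence is assumed, and eigenvalues of high weight need not be small.

**Definition 2.** In the *$(\varepsilon,\delta,w)$ task at rate $\tau$*, the channel is promised to be local stochastic with rate $\tau$. With probability at least $1-\delta$, the learner must estimate all $\lambda(b)$ with $|b|\le w$ to within $\varepsilon$.

Apart from the promise, this is the task of Ref. [1]. In each of $N$ rounds, a *scheme* prepares a probe on the system and $k$ ancillas, applies $\Lambda$ once, and measures all $n+k$ qubits. Probes and measurements may depend on earlier outcomes. A *coherent scheme* may also keep its $n+k$ qubits between uses and apply adaptively chosen quantum instruments to them. This includes concatenation and mid-circuit measurement.

We fix $0<\tau\le3/4$ and $0\le\kappa\le1$, and take $k=\lfloor\kappa n\rfloor$. Constants may depend on $\tau$ and $\kappa$. Let $M_w\le4^n$ be the number of strings of weight at most $w$. Logarithms are binary, $D(s\|\tau)$ is the binary relative entropy, and

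$$H(s)=-s\log s-(1-s)\log(1-s)+s\log3.$$

The function $H$ increases from $0$ to $2$ on $[0,3/4]$. We define the threshold $\tau_\kappa$ by

$$H(\tau_\kappa)=1+\kappa,$$

so that $\tau_0\approx0.1893$ and $\tau_1=3/4$.

### B. Learning below the threshold

For $\tau<\tau_\kappa$, let

$$E=\min_{\tau\le s\le\tau_\kappa}\big[D(s\|\tau)+1+\kappa-H(s)\big]>0.$$

This is the usual random-coding exponent; see Ref. [16] for stabilizer codes.

**Theorem 1.** Let $\tau<\tau_\kappa$, and let $\ell\le\sqrt n$ be a positive integer with $8w(\ell+2)2^{-\ell E}\le\varepsilon$. A nonadaptive scheme accomplishes the $(\varepsilon,\delta,w)$ task at rate $\tau$ with

$$N=\lceil 8\varepsilon^{-2}\ln(2M_w/\delta)\rceil.$$

It uses Clifford circuits on disjoint blocks of at most $\ell+1$ consecutive system qubits and their ancillas. Decoding takes time $n2^{O(\ell)}$ per sample.

For $\varepsilon\ge1/\mathrm{poly}(n)$ and large $n$, we can take $\ell=O(\log n)$. Decoding is then polynomial, and the circuits have depth $O(\log n)$ on a line [17]. In particular, below $18.9\%$ an ancilla-free learner matches the $O(n/\varepsilon^2)$ samples of the Bell-pair scheme.

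*Proof sketch* (full proof in Sec. S2). Each block is prepared in a random stabilizer state and its syndrome is measured. Below the threshold, the syndrome identifies the block's error except with probability exponentially small in $\ell$. The decoded errors then replace the outcomes of Bell sampling.

Theorem 1 also applies to an arbitrary distribution on errors of weight at most $\tau n$. A uniformly random permutation of the qubits in each round makes such noise local stochastic, because $\prod_{i<|S|}\frac{|a|-i}{n-i}\le\tau^{|S|}$.

### C. Learning above the threshold

The hashing bound is not the threshold for quantum communication, since degenerate codes work beyond it [18]. One might hope that such codes also help a learner who wants only low-weight eigenvalues. The next theorem shows that they cannot move the learning threshold.

**Theorem 2.** Let $\tau>\tau_\kappa$, $\varepsilon\le1/6$ and $\delta\le1/3$.

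(a) There are constants $c,w_0>0$ such that, for $w_0\le w\le n$, every scheme for the $(\varepsilon,\delta,w)$ task at rate $\tau$ needs
$$N\ge c\,2^{cw}\varepsilon^{-2}.$$
Every coherent scheme needs $N\ge c\,2^{cw}\varepsilon^{-1}$.

(b) For fixed $\varepsilon,\delta$ and $w\ge3n/4$, the optimal sample complexity of a scheme is
$$N=2^{n(H(\tau)-1-\kappa)+o(n)}.$$

Random single-qubit bases give $N=O(3^w\varepsilon^{-2}\log(M_w/\delta))$, so the exponent in (a) has the right order. For $w=\Theta(n)$, Theorems 1 and 2 show that the number of ancillas needed for polynomial sample complexity is

$$k=n\max\{0,H(\tau)-1\}+o(n).$$

The case $\tau=3/4$ also bears on learning without a promise. The lower bound of Ref. [1] is trivial once $k\ge w\log3$. Its authors expected exponential complexity for every $\kappa<1$ and $w=\Theta(n)$ [1, Sec. S3 E]. Theorem 2(a) confirms this, by a different route from the matrix inequality they proposed.

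*Proof sketch* (full proof in Sec. S3). We hide a parity $\chi_e$ in independent depolarizing noise of rate slightly below $\tau$. The perturbed channel is still local stochastic. Averaged over $e$, the information in one round is controlled by how closely the pretty good measurement reconstructs the error. Above the threshold there are too many typical errors for $n+k$ qubits, so the reconstruction is wrong on $\Omega(n)$ sites. A random parity of weight about $w$ is then almost uncorrelated with its reconstruction.

### D. Learning with restricted entanglement

Theorem 1 replaces ancillas by entanglement among the system qubits. We now show that this entanglement is necessary. A probe has *entanglement depth at most $\ell$* if it is a mixture of states, each a product over groups containing at most $\ell$ system qubits. The groups may contain any number of ancillas, and they may vary between rounds. Measurements remain unrestricted.

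**Theorem 3.** Let $\kappa<1$, $\tau<\tau_\kappa$, $\varepsilon\le1/6$, $\delta\le1/3$ and $\eta>0$. There are constants $c,C,w_0>0$ such that the following hold for the $(\varepsilon,\delta,w)$ task at rate $\tau$ with $w\ge w_0$.

(a) A scheme whose probes have entanglement depth at most $\ell$ needs
$$N\ge\frac1{108\varepsilon^2}\exp\!\Big(c\,w\,2^{-\ell(D(\tau_\kappa\|\tau)+\eta)}\Big).$$

(b) Let $k=0$ and $1\le d<n/4$. A scheme whose probes are prepared from product states by depth-$d$ nearest-neighbor circuits on a line needs
$$N\ge\frac1{108\varepsilon^2}\exp\big(w\,2^{-Cd}\big).$$

Thus product probes need exponentially many samples at every fixed $\tau>0$.

Now fix $\varepsilon,\delta$ and let $w=n^{\Omega(1)}$. By Theorems 1 and 3, the least entanglement depth $\ell^*$ that permits polynomially many samples satisfies

$$(1-o(1))\frac{\log w}{D(\tau_\kappa\|\tau)}\le\ell^*\le(1+o(1))\frac{\log w}{E}.$$

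The function minimized in $E$ is convex, with derivative $\log\frac{s^2(1-\tau)}{3(1-s)^2\tau}$. Hence $E=D(\tau_\kappa\|\tau)$, and the two bounds coincide, whenever

$$\frac{\tau}{1-\tau}\ge\frac{\tau_\kappa^2}{3(1-\tau_\kappa)^2}.$$

Without ancillas this covers $0.018\le\tau<\tau_0$. Part (b) shows that the logarithmic circuit depth in Theorem 1 is also optimal on a line.

*Proof sketch* (full proof in Sec. S4). A constant fraction of the system lies in groups with few ancillas. Each such group misidentifies its error with probability at least about $2^{-\ell D(\tau_\kappa\|\tau)}$. The failures are independent, and each one met by the hidden parity reduces the signal. For circuits, separated light cones play the role of the groups.

## III. Discussion

For local stochastic noise, ancillas give an exponential advantage above the hashing bound and none below it. Below it, the advantage over product probes comes from entangled blocks of logarithmic size.

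The absence of an ancilla advantage is not specific to eigenvalues. With a single block, the scheme recovers the entire error except with probability $2^{-\Omega(n)}$. A sample of the error suffices to simulate a channel use. So below $\tau_0$, any protocol with polynomially many queries can be reproduced without ancillas using the same number of queries, if computation time is disregarded.

Some promise is essential. A channel that applies a hard instance with probability $\pi$, and otherwise does nothing, remains hard at precision $\varepsilon\ll\pi$. Our scheme can, however, detect its own failures. Fix $s\in(\tau,\tau_\kappa)$. For *any* Pauli channel, a block of size $m$ is decoded to a wrong error of weight at most $sm$ with probability at most $2\cdot2^{-m(1+\kappa-H(s))}$, by the union bound in Sec. S2. Every other failure produces a heavy decoded error, which the learner sees.

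As in Ref. [1], we assume ideal preparation and measurement. We have not determined the behavior exactly at $\tau=\tau_\kappa$, the exact exponent for $w<3n/4$, or the constant in $\ell^*$ at very low rates. For coherent schemes with $w\ge3n/4$, our argument gives half the exponent in Theorem 2(b), and we do not know whether that loss is real.

---

# Supplemental Material

## S1. Preliminary

### A. Counting and tail bounds

We use three standard estimates. On $m$ qubits, at most $2^{mH(s)}$ strings have weight at most $sm$, for $s\le3/4$. Also,

$$\binom mt3^t\ge\frac{2^{mH(t/m)}}{m+1},\qquad \binom mt\sigma^t(1-\sigma)^{m-t}\ge\frac{2^{-mD(t/m\|\sigma)}}{m+1}.\tag{S1}$$

Local stochastic noise obeys the Chernoff bound [19]. Let $a_J$ be the restriction of the error to a set $J$ of $m$ qubits. For $z\ge0$,

$$\mathbb E(1+z)^{|a_J|}=\sum_{S\subseteq J}z^{|S|}\Pr[S\subseteq\operatorname{supp}a]\le(1+z\tau)^m.$$

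Markov's inequality, optimized over $z$, gives

$$\Pr[|a_J|\ge sm]\le2^{-mD(s\|\tau)}\qquad(\tau\le s\le1).\tag{S2}$$

### B. Random syndromes

Take $m$ system qubits and $j\le m$ ancillas. Prepare $j$ Bell pairs and set the other system qubits to $|0\rangle$. Apply a uniformly random Clifford $U$ to the system, then the channel, then $U^\dagger$. Measure the pairs in the Bell basis and the other qubits in the $Z$ basis.

The outcome determines the coset $a+K$ of the error. Here $K$ is the image under $U$ of the $Z$-type strings on the unpaired qubits. It is a random commuting subgroup of size $2^{m-j}$, independent of $a$.

**Lemma S1.** Every $u\ne0$ lies in $K$ with probability
$$q=\frac{2^{m-j}-1}{4^m-1}\le2^{-m-j}.$$
For $m\ge2$ and every real function $g$,
$$\operatorname{Var}\sum_{u\ne0}g(u)\mathbf 1[u\in K]\le2q\sum_{u\neq0}g(u)^2.$$

*Proof.* The Clifford group is transitive on nonzero strings, which gives $q$. The case $j=m$ is trivial, so let $j<m$.

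The group is also transitive on ordered pairs of distinct commuting nonzero strings. For distinct nonzero $u,v$, therefore,

$$\Pr[u,v\in K]=r\,(1+\chi_u(v)),\qquad r=q\,\frac{2^{m-j}-2}{4^m-4}.$$

We have $0\le r\le q^2$, because $3\cdot2^{m-j}\le4^m+2$. The covariance matrix of the indicators is

$$rW+(r-q^2)\mathbf 1\mathbf 1^{\mathsf T}+(q-2r)I,\qquad W_{uv}=\chi_u(v).$$

The matrix $W$ is a principal submatrix of a Hadamard matrix of order $4^m$, so $\|W\|\le2^m$. The covariance is thus at most $(q^22^m+q)I\le2qI$. ∎

### C. The pretty good measurement

For a state $\omega$ and a Hermitian $X$ supported within its support, define

$$\|X\|_\omega^2=\operatorname{Tr}(X\omega^{-1/2}X\omega^{-1/2}).$$

This is a quantum $\chi^2$ divergence [20], also used for channel learning in Ref. [6]. It is jointly convex in $(X,\omega)$ [21]. We include a proof of the other property we need.

**Lemma S2.** We have $\|X\|_1\le\|X\|_\omega$. For every POVM $\{E_o\}$,
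$$\sum_o\frac{\operatorname{Tr}(E_oX)^2}{\operatorname{Tr}(E_o\omega)}\le\|X\|_\omega^2.$$

*Proof.* For Hermitian $Y$, two applications of Cauchy–Schwarz give

$$\operatorname{Tr}(YX)\le\|X\|_\omega\operatorname{Tr}(Y\omega^{1/2}Y\omega^{1/2})^{1/2}\le\|X\|_\omega\operatorname{Tr}(\omega Y^2)^{1/2}.$$

Taking $Y=\operatorname{sign}X$ proves the first claim.

For the second, let $L$ be the sum. Put $y_o=\operatorname{Tr}(E_oX)/\operatorname{Tr}(E_o\omega)$ and $Y=\sum_oy_oE_o$. Then $\operatorname{Tr}(YX)=L$. Since $Y^2\le\sum_oy_o^2E_o$, we also have $\operatorname{Tr}(\omega Y^2)\le L$. Hence $L\le\|X\|_\omega\sqrt L$. ∎

Consider an ensemble $\{p_0(a),\rho_a\}$ in dimension $\mathsf d$, with all $p_0(a)>0$ and average state $\omega$. Its pretty good measurement [22] is $F_a=p_0(a)\omega^{-1/2}\rho_a\omega^{-1/2}$. The joint law of the label $a$ and the guess $a'$ is

$$Q(a,a')=p_0(a)\operatorname{Tr}(\rho_aF_{a'}).$$

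It is symmetric, and both marginals are $p_0$. For a real function $f$, put $X_f=\sum_ap_0(a)f(a)\rho_a$. Expanding the definition gives

$$\|X_f\|_\omega^2=\mathbb E_Q[f(a)f(a')].\tag{S3}$$

We also use the dimension bound, as in Ref. [23]. For every shift $u$ of the labels,

$$\sum_a\operatorname{Tr}(\rho_aF_{a+u})\le\sum_a\operatorname{Tr}F_a\le\mathsf d.\tag{S4}$$

## S2. Proof of Theorem 1

Since $\ell\le\sqrt n$, we can divide the system into consecutive blocks of size $\ell$ or $\ell+1$. Give a block of size $m$ exactly $j=\lfloor\kappa m\rfloor$ ancillas. This uses at most $k$ ancillas in total.

In every round, run the experiment of Sec. S1 B on each block with a fresh Clifford. Decode each block to a lightest element of the observed coset, by enumeration. Let $\hat a$ be the resulting $n$-qubit string.

Suppose a block's error has weight $sm$, with $s\le\tau_\kappa$. Decoding can fail only if its coset contains another string of weight at most $sm$. By Lemma S1 and a union bound, this has probability at most

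$$2^{mH(s)-m-j}\le2\cdot2^{-m(1+\kappa-H(s))}.$$

Each of the $m+1$ possible weights contributes at most $2\cdot2^{-mE}$ to the failure probability:

- For $s<\tau$, use $1+\kappa-H(s)\ge1+\kappa-H(\tau)\ge E$.
- For $\tau\le s\le\tau_\kappa$, multiply the bound by the tail probability (S2).
- For $s>\tau_\kappa$, use (S2) alone, with $D(\tau_\kappa\|\tau)\ge E$.

A block therefore fails with probability at most $2(\ell+2)2^{-\ell E}$.

A string $b$ with $|b|\le w$ meets at most $w$ blocks, so

$$|\mathbb E\chi_b(\hat a)-\lambda(b)|\le4w(\ell+2)2^{-\ell E}\le\varepsilon/2.$$

Estimate $\lambda(b)$ by the empirical mean of $\chi_b(\hat a)$. By Hoeffding's inequality, this differs from its expectation by more than $\varepsilon/2$ with probability at most $2e^{-N\varepsilon^2/8}$. A union bound over the $M_w$ strings completes the proof. ∎

## S3. Proof of Theorem 2

### A. Hypothesis-testing game

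Fix $0\le s<\sigma<\tau$. Let $p_0$ be independent depolarizing noise of rate $\sigma$: each qubit receives $X$, $Y$ or $Z$ with probability $\sigma/3$ each. Let $\lambda_0$ denote its eigenvalues. Define

$$T=\{a:|a|\ge sn\},\qquad g_e=\mathbf 1_T\,\chi_e,\qquad m_e=\mathbb E_{p_0}g_e,$$

$$p_{e,\pm}(a)=p_0(a)\big[1\pm3\varepsilon(g_e(a)-m_e)\big].$$

These are probability distributions, since $\varepsilon\le1/6$.

We draw $e$ from the product prior of Ref. [1]. Each coordinate is independently non-identity with probability $\nu=\min\{w/n,3/4\}$, and is then uniform on $X,Y,Z$. Thus

$$\mathbb E_e\chi_e(u)=\theta^{|u|},\qquad \theta=1-\tfrac43\nu,\qquad 1-\theta\ge w/n,\tag{S5}$$

with the convention $0^0=1$.

Call $e$ *admissible* if $3w/8\le|e|\le w$. A binomial distribution with integer mean has that mean as its median [24], so $\Pr[|e|\le w]\ge1/2$. Since $\mathbb E|e|\ge3w/4$, Chebyshev's inequality gives $\Pr[|e|<3w/8]\le1/4$ for large $w$. Hence $e$ is admissible with probability at least $1/4$.

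**Lemma S3.** For $w\ge w_0(s,\sigma,\tau)$ and admissible $e$, both $p_{e,\pm}$ are local stochastic with rate $\tau$. Their eigenvalues at $e$ differ from $\lambda_0(e)$ by more than $2\varepsilon$.

*Proof.* Put
$$\beta=\max\{1/3,\,1-4\sigma/3\}<1,\qquad \zeta=p_0(T^c),\qquad \xi=\beta^{3w/8}+\zeta.$$
Since $\zeta\le e^{-2n(\sigma-s)^2}$ and $n\ge w$, we have $\xi\to0$ as $w\to\infty$.

Condition $p_0$ on the event $S\subseteq\operatorname{supp}a$. The qubits remain independent. Each qubit in $\operatorname{supp}e$ contributes a factor $-1/3$ or $1-4\sigma/3$ to the mean of $\chi_e$. The conditioning makes the weight stochastically larger, so $T^c$ still has probability at most $\zeta$.

The conditional mean of $g_e$ therefore has absolute value at most $\xi$. Taking $S=\varnothing$ gives $|m_e|\le\xi$. For nonempty $S$,

$$\Pr_{p_{e,\pm}}[S\subseteq\operatorname{supp}a]\le\sigma^{|S|}(1+6\varepsilon\xi)\le\tau^{|S|},$$

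provided $\sigma(1+\xi)\le\tau$.

The eigenvalue at $e$ moves by $\pm3\varepsilon\,(1-\zeta-m_e\lambda_0(e))$. Its magnitude is at least $3\varepsilon(1-2\xi)$, which exceeds $2\varepsilon$ once $\xi<1/6$. ∎

### B. Bound on the total variation distance

For a probe $\rho$ on $n+k$ qubits, apply Sec. S1 C to the ensemble $\{p_0(a),P_a\rho P_a\}$. Define

$$\gamma_e(\rho)=\|X_{g_e}\|_\omega^2,\qquad \Gamma(\rho)=\mathbb E_e\gamma_e(\rho).$$

By (S3) and (S5),

$$\Gamma(\rho)=\mathbb E_Q\big[\mathbf 1_T(a)\mathbf 1_T(a')\,\theta^{|a+a'|}\big].\tag{S6}$$

**Lemma S4.** Let $w\ge w_0$, and suppose that $\Gamma(\rho)\le\Gamma$ for every available probe. Then a successful scheme needs $N\ge1/(108\varepsilon^2\Gamma)$. If the bound holds for all states on $n+k$ qubits, a successful coherent scheme needs $N\ge1/(18\varepsilon\sqrt\Gamma)$.

*Proof.* Fix an admissible $e$. By Lemma S3, the event $|\hat\lambda(e)-\lambda_0(e)|\le\varepsilon$ has probability at least $2/3$ under $p_0$. It has probability at most $1/3$ under each $p_{e,\pm}$. So the law of the record under $p_0$ has total variation distance at least $1/3$ from either alternative, and from their average.

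On a probe $\rho$, the alternatives output $\omega\pm3\varepsilon X$, where $X=X_{g_e-m_e}$. By (S3),

$$\|X\|_\omega^2=\gamma_e(\rho)-m_e^2\le\gamma_e(\rho).$$

For a scheme, we average over the sign, as in Refs. [1, 3]. Let $y_t=\operatorname{Tr}(E_oX)/\operatorname{Tr}(E_o\omega)$ for the outcome $o$ of round $t$, so that $|y_t|\le2$. By the AM–GM inequality, the averaged likelihood ratio satisfies

$$\frac12\sum_\pm\prod_t(1\pm3\varepsilon y_t)\ge\prod_t\sqrt{1-9\varepsilon^2y_t^2}\ge1-9\varepsilon^2\sum_ty_t^2.$$

Write $\mathbb E_0$ for expectation under $p_0$, and $\rho_t$ for the probe in round $t$. Lemma S2 gives

$$\frac13\le9\varepsilon^2\sum_t\mathbb E_0y_t^2\le9\varepsilon^2\sum_t\mathbb E_0\gamma_e(\rho_t).$$

The law of $\rho_t$ under $p_0$ does not depend on $e$, and $\gamma_e\ge0$ for every $e$. Averaging over $e$ therefore gives $1/12\le9\varepsilon^2N\Gamma$.

For a coherent scheme, we use a hybrid argument [25]. Replace $p_0$ by $p_{e,+}$ one use at a time, starting from the last. When use $t$ is replaced, all earlier uses are still $p_0$. Let $\rho_t$ be its input, conditioned on the classical record. By Lemma S2, the replacement changes the final law by at most $\frac32\varepsilon\,\mathbb E_0\sqrt{\gamma_e(\rho_t)}$ in total variation. Summing over $t$, averaging over $e$ and using Jensen's inequality gives $1/12\le\frac32\varepsilon N\sqrt\Gamma$. ∎

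### C. Lower bounds on the sample complexity

Choose $\tau_\kappa<s<\sigma<\tau$, and put $\Delta=H(s)-1-\kappa>0$. Since $\sigma<3/4$, the probability $p_0(a)$ decreases with $|a|$. For $a\in T$,

$$p_0(a)\le2^{-n(H(s)+D(s\|\sigma))}\le2^{-nH(s)}.$$

By (S4) with $\mathsf d=2^{n+k}$, every shift $u$ satisfies

$$Q[a\in T,\ a'=a+u]\le2^{-n\Delta}.\tag{S7}$$

Choose $r\in(0,3/4)$ with $H(r)=\Delta/2$. Split (S6) according to whether $|a+a'|\le rn$. At most $2^{n\Delta/2}$ shifts have weight at most $rn$, so

$$\Gamma(\rho)\le2^{-n\Delta/2}+\theta^{rn}\le2^{-w\Delta/2}+e^{-rw}.$$

This holds for every $\rho$, and Lemma S4 proves part (a).

If $w\ge3n/4$, then $\theta=0$, and (S7) gives $\Gamma(\rho)\le2^{-n\Delta}$. Since $s$ can be arbitrarily close to $\tau$, this proves the lower bound in part (b).

### D. Matching upper bound

Let $B=\{a:|a|\le s'n\}$, where $s'=\tau+\sqrt{\ln(2/\varepsilon)/(2n)}$. By (S2) and Pinsker's inequality, $\Pr[a\notin B]\le\varepsilon/2$. Also, $|B|\le2^{nH(\tau)+o(n)}$.

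Run the experiment of Sec. S1 B with $m=n$ and $j=k$. From the observed coset, compute

$$Y_b=\frac1{1-q}\Big(\sum_{a'\in B\cap(a+K)}\chi_b(a')-q\sum_{a'\in B}\chi_b(a')\Big).$$

Given $a$, Lemma S1 shows that $Y_b$ has mean $\mathbf 1_B(a)\chi_b(a)$ and variance at most $2q|B|/(1-q)^2\le8q|B|$. Its bias as an estimator of $\lambda(b)$ is thus at most $\varepsilon/2$. Its total variance is at most $1+8|B|2^{-n-k}$.

Median-of-means estimation and a union bound give

$$N=O\big((1+|B|2^{-n-k})\,\varepsilon^{-2}\log(M_w/\delta)\big)\le2^{n(H(\tau)-1-\kappa)+o(n)}.$$

This completes the proof of Theorem 2. ∎

## S4. Proof of Theorem 3

We use Sec. S3 with $s=0$, so that $T$ contains every error. Telling the learner which component of a mixed probe was prepared can only help it. We may therefore assume that each probe is a single state of the stated form.

For a product ensemble, the pretty good measurement and the law $Q$ factorize. Let $f_i$ be the probability of a wrong guess in factor $i$. Since $1-\theta\ge w/n$,

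$$\mathbb E_Q\theta^{|a+a'|}\le\prod_i\big(1-(1-\theta)f_i\big)\le\exp\Big(-\frac wn\sum_if_i\Big).\tag{S8}$$

If factor $i$ has dimension $\mathsf d_i$, then (S4) gives, for any set $A$ of its errors,

$$f_i\ge\sum_{a\in A}p_0(a)\big(1-\operatorname{Tr}\rho_aF_a\big)\ge(|A|-\mathsf d_i)\min_{a\in A}p_0(a).\tag{S9}$$

### A. Entanglement depth

Write $D_*=D(\tau_\kappa\|\tau)$. By continuity, we can choose $\kappa'\in(\kappa,1)$, $s'\in(\tau_{\kappa'},3/4)$ and $\sigma\in(0,\tau)$ with

$$D(s'\|\sigma)\le D_*+\eta/4.$$

Suppose group $i$ has $\ell_i$ system qubits and $k_i$ ancillas. Call it *poor* if $\ell_i\ge1$ and $k_i\le\kappa'\ell_i$. The other groups contain at most $(\kappa/\kappa')n$ system qubits. There are thus at least $(1-\kappa/\kappa')n/\ell$ poor groups.

In a poor group, let $A$ be the set of errors of weight $\lceil s'\ell_i\rceil$. These errors are equally likely. Since $H(s')>1+\kappa'$, the bounds (S1) give a constant $\ell_0$ such that, for $\ell_i\ge\ell_0$,

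$$|A|\ge2\cdot2^{\ell_i+k_i},\qquad p_0(A)\ge2\cdot2^{-\ell_i(D_*+\eta/2)}.$$

Then (S9) yields $f_i\ge p_0(A)/2\ge2^{-\ell(D_*+\eta/2)}$.

If $\ell_i<\ell_0$, take $A$ to be all $4^{\ell_i}$ errors. Since $k_i<\ell_i$, (S9) gives $f_i\ge(\sigma/3)^{\ell_0}$, a positive constant.

Insert these bounds in (S8) and absorb the factor $1/\ell$ into $2^{-\ell\eta/2}$. We obtain

$$\Gamma(\rho)\le\exp\big(-c\,w\,2^{-\ell(D_*+\eta)}\big).$$

Lemma S4 proves part (a).

### B. Circuit depth

Let the probe be $U\varphi U^\dagger$, where $\varphi$ is a product state and $U$ has depth $d$. Choose $\lfloor n/(4d+1)\rfloor\ge n/(2(4d+1))$ disjoint segments of length $4d+1$. Let $I_i$ be the middle $2d+1$ qubits of segment $i$.

By joint convexity, $\gamma_e(\rho)$ is at most its average after conditioning on the error outside all the $I_i$. This known part of the error contributes a sign to $\chi_e$ and a fixed unitary to the ensemble. Neither changes the norm.

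Conjugate the ensemble by $U^\dagger$. An error on $I_i$ becomes a unitary supported in segment $i$, so the conditional ensemble is a product over segments. Each factor has $4^{2d+1}$ labels in dimension $2^{4d+1}$, which is half that number. Taking $\sigma=\tau/2$ and all labels in (S9) gives

$$f_i\ge\tfrac12(4\sigma/3)^{2d+1}.$$

By (S3), (S5) and (S8),

$$\Gamma(\rho)\le\exp\Big(-\frac{w\,(4\sigma/3)^{2d+1}}{4(4d+1)}\Big)\le\exp(-w\,2^{-Cd}).$$

Lemma S4 proves part (b). ∎

## References

[1] M. Kim and C. Oh, *On the Fundamental Resource for Exponential Advantage in Quantum Channel Learning*, arXiv:2507.11089.

[2] S. Chen, S. Zhou, A. Seif and L. Jiang, *Quantum advantages for Pauli channel estimation*, arXiv:2108.08488.

[3] S. Chen, C. Oh, S. Zhou, H.-Y. Huang and L. Jiang, *Tight bounds on Pauli channel learning without entanglement*, arXiv:2309.13461.

[4] S. Chen and W. Gong, *Efficient Pauli channel estimation with logarithmic quantum memory*, arXiv:2309.14326.

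[5] H. Kang, S. Jeon and C. Oh, *Bound Entanglement Is Insufficient for an Exponential Quantum Learning Advantage*, arXiv:2607.19017.

[6] M. Chen et al., *Quantum learning survives any memory loss short of total*, arXiv:2611.34474.

[7] S. T. Flammia and J. J. Wallman, *Efficient estimation of Pauli channels*, arXiv:1907.12976.

[8] C. Rouzé and D. Stilck França, *Efficient learning of the structure and parameters of local Pauli noise channels*, arXiv:2307.02959.

[9] S. T. Flammia and R. O'Donnell, *Pauli error estimation via Population Recovery*, arXiv:2105.02885.

[10] S. Omkar, R. Srikanth and S. Banerjee, *Characterization of quantum dynamics using quantum error correction*, arXiv:1405.0964.

[11] T. Wagner, H. Kampermann, D. Bruß and M. Kliesch, *Pauli channels can be estimated from syndrome measurements in quantum error correction*, arXiv:2107.14252.

[12] Y. Tu and L. Jiang, *Quantum Advantage in Learning Mixed Unitary Channels*, arXiv preprint (2025).

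[13] D. Gottesman, Quantum Inf. Comput. **14**, 1338 (2014).

[14] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).

[15] T. Brun, I. Devetak and M.-H. Hsieh, Science **314**, 436 (2006).

[16] M. Hamada, Phys. Rev. A **65**, 052305 (2002).

[17] D. Maslov and M. Roetteler, IEEE Trans. Inf. Theory **64**, 4729 (2018).

[18] D. P. DiVincenzo, P. W. Shor and J. A. Smolin, Phys. Rev. A **57**, 830 (1998).

[19] A. Panconesi and A. Srinivasan, SIAM J. Comput. **26**, 350 (1997).

[20] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, J. Math. Phys. **51**, 122201 (2010).

[21] E. H. Lieb, Adv. Math. **11**, 267 (1973).

[22] P. Hausladen and W. K. Wootters, J. Mod. Opt. **41**, 2385 (1994).

[23] A. Nayak, Proc. 40th FOCS, 369 (1999).

[24] R. Kaas and J. M. Buhrman, Statistica Neerlandica **34**, 13 (1980).

[25] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
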